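# Sharp Oracle Approximation Thresholds for Combinatorial Robust Optimization with Polyhedral Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider min-max combinatorial optimization over $n$ items with non-negative costs, whose deviations lie in a polytope $\{\xi \mid A\xi\le r,\ 0\le\xi\le d\}$. The nominal problem is accessed through an optimization oracle. Polynomially many calls are known to suffice when $A$ has a constant number of rows. We determine the approximability of the problem for every family of matrices, of arbitrary signs and dimensions, that is closed under deleting, repeating, permuting and positively scaling columns, with $r$ and $d$ part of the input. Each such family has a threshold $\rho^*\in[1,\infty]$, defined by the boxes that fit in the cones generated by its rows. Every ratio above $\rho^*$ is reached with $n^{O(\log n)}$ calls, whatever the number of rows, and every ratio below $\rho^*$ requires $2^{\Omega(\sqrt n)}$ calls. When the rows are counted in the input size and the family is also closed under deleting rows, we prove a zero–one law. Either there are both a polynomial constant-factor algorithm and a quasi-polynomial approximation scheme, or every constant ratio requires a stretched-exponential number of calls. These results extend to decision-dependent information discovery with a constant number of observations.

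**Keywords** robust combinatorial optimization, polyhedral uncertainty, information discovery, approximation algorithms, oracle complexity.

## 1 Introduction

Budget uncertainty owes much of its success to the fact that any solver for a nominal problem also solves its robust counterpart, after a small number of calls. A single budget is, however, a coarse description of the data. Regional totals, minimum loads and competing estimates of the budget weights all add constraints to the uncertainty set. This paper asks which systems of constraints can be added before the nominal solver stops being useful, even for approximation.

We work in the setting of Omer, Poss and Rougier [14]. An instance consists of a cost vector $c\ge0$ and the following non-empty sets, all data being rational.

- $\mathcal Y\subseteq\{0,1\}^n$ contains the solutions of the nominal problem.
- $\Xi=\{\xi\in\mathbb R^n\mid A\xi\le r,\ 0\le\xi\le d\}$ contains the cost deviations. The matrix $A$ has $s$ rows and entries of any sign.
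- $\mathcal W\subseteq\{0,1\}^n$ describes which sets of deviations may be observed.

The min-max problem is

$$z^{\rm MM}=\min_{y\in\mathcal Y}\ \max_{\xi\in\Xi}\ (c+\xi)^Ty. \tag{Min-Max}$$

With decision-dependent information discovery, some deviations are observed before $y$ is chosen. Let $\Xi(w,\bar\xi)$ be the set of all $\xi\in\Xi$ that agree with $\bar\xi$ on the support of $w$. The problem becomes

$$z^{\rm DDID}=\min_{w\in\mathcal W}\Phi(w),\qquad \Phi(w)=\max_{\bar\xi\in\Xi}\ \min_{y\in\mathcal Y}\ \max_{\xi\in\Xi(w,\bar\xi)}(c+\xi)^Ty. \tag{DDID}$$

We speak of *$q$ observations* when $\mathcal W=\{w\mid\sum_iw_i\le q\}$. The case $q=0$ is (Min-Max).

An *oracle algorithm* knows all the data except $\mathcal Y$. A *call* submits a vector $\gamma$ and returns a minimizer of $\gamma^Ty$ over $\mathcal Y$. The algorithm has *ratio* $\rho$ if it returns a number in $[z,\rho z]$, where $z$ is the value sought. Our algorithms are deterministic, submit only non-negative vectors, and also return a solution of the stated quality. Our lower bounds allow arbitrary vectors, unlimited computation, and randomization with success probability $2/3$.

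An uncertainty model specifies how each kind of item consumes the budgets. It leaves open how many items of each kind there are, and how large their deviations are. This leads to the following notion.

**Definition 1.** A matrix $A$ is *derived* from $M$ if every column of $A$ is a positive multiple of a column of $M$. A family $\mathcal F$ of matrices is *closed* if it contains every matrix derived from one of its members. The instances of $\mathcal F$ are those with $A\in\mathcal F$, all other data being arbitrary.

The matrices derived from the $1\times1$ matrix $(1)$ give the budget polytope of [3], and those derived from identity matrices give local budgets [7]. Leaving $r$ and $d$ free is natural for (DDID), because an observation changes these two vectors and leaves $A$ unchanged.

### 1.1 Literature review

Problem (Min-Max) is $\mathcal{NP}$-hard for general polytopes, even when the nominal problem is easy [10]. See [17] for a recent account of the complexity of robust problems. Bertsimas and Sim [3] reduced the case of one budget to $n+1$ nominal problems, a number later lowered in [12]. Poss [16] treated a constant number of knapsack constraints, and Yaman [22] a generalization of interval uncertainty. Omer et al. [14] removed the sign restriction on $A$. They showed that $O(n^s)$ nominal problems suffice for constant $s$, and deduced that $\Phi$ can then be computed in oracle-polynomial time.

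For unbounded $s$, the results concern particular sets. Goerigk and Lendl [7] proved that local budgets make shortest paths and spanning trees hard when the number of regions is part of the input, although selection remains easy. For lower bounds in the oracle model, see Buchheim [5]. We know of no earlier characterization of the constraint matrices that permit a given approximation ratio.

Robust information discovery was introduced by Vayanos et al. [21] and studied further in [14, 15]. Chen et al. [6] recently proved that (DDID) is $\mathcal{NP}$-hard for a single budget when $q$ is part of the input. That difficulty comes from the choice of $w$. We keep $q$ constant in order to isolate the difficulty caused by $\Xi$.

Our proofs use several tools from other areas. The parameter defined below is a multiplicative analogue of the fat-shattering dimension [9], which for convex sets measures the cubes contained in coordinate projections [20]. Lemma 8 is the disambiguation argument of Alon et al. [1], applied to a cone. Section 4 combines conformal decompositions [19] with sparse approximation by sampling [2], using the sensitivities of Langberg and Schulman [11]. The closest sparsification result we know is that of Newman and Rabinovich [13], which is governed by triangular submatrices of a Boolean matrix.

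### 1.2 Contributions and structure of the paper

We show that the following parameter, rather than the number of rows, governs the problem. For $J\subseteq[n]$, let $A_J$ consist of the columns indexed by $J$. Define the cone $\mathcal C_J(A)=\{A_J^T\alpha\mid\alpha\ge0\}$, and write $\mathcal C(A)$ when $J=[n]$.

**Definition 2.** For $\rho>1$, the *box dimension* $b_\rho(A)$ is the largest size of a set $J$ such that $\mathcal C_J(A)$ contains a box $\prod_{i\in J}[p_i,\rho p_i]$ with $p>0$. The *threshold* of a closed family is

$$\rho^*(\mathcal F)=\inf\Big\{\rho>1\ \Big|\ \sup_{A\in\mathcal F}b_\rho(A)<\infty\Big\}\in[1,\infty].$$

Our two main results hold for (Min-Max), and for (DDID) with a constant number of observations.

The first, Theorem 13, states that $\rho^*(\mathcal F)$ is the approximation threshold of every closed family in the oracle model. Each larger ratio is reached with $n^{O(\log n)}$ calls, and each smaller ratio needs $2^{\Omega(\sqrt n)}$ calls. Neither bound depends on $s$.

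The second, Theorem 18, measures complexity in both $n$ and $s$, for closed families that are also closed under deleting rows. If $\rho^*(\mathcal F)$ is infinite, every constant ratio needs a stretched-exponential number of calls. If it is finite, some constant ratio is reached in oracle-polynomial time, and *every* ratio $1+\varepsilon$ in oracle-quasi-polynomial time. For these families, the existence of any polynomial constant-factor oracle algorithm therefore implies a quasi-polynomial approximation scheme. Both algorithms are obtained by keeping only the sparse dual vectors in the enumeration of [14].

Section 2 gives examples and reduces both problems to the construction of short lists of cost vectors. Sections 3 and 4 prove the two main results. Section 4 also shows that the quasi-polynomial scheme cannot be made polynomial in general. Section 5 treats exact solution. Three complementary proofs are deferred to the appendix.

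### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $\kappa(x)=\min\{1,[x]^+\}$, applying $\kappa$ to vectors componentwise. Column $i$ of $A$ is $a_i$, and $A_{R,F}$ is the submatrix with rows $R$ and columns $F$. The componentwise product is $\circ$, and $\mathbf 1$ is a vector of ones. The parameters $\rho$ and $\varepsilon$ are rational. The vector $p$ of Definition 2 can then be taken rational, since the admissible vectors are the positive points of a rational polyhedron.

## 2 Preliminary results

### 2.1 Box dimension

A cone that contains a box is full-dimensional, so the corresponding columns are linearly independent. This gives the following.

**Observation 1.** *The number $b_\rho(A)$ is non-increasing in $\rho$ and at most $\operatorname{rank}(A)$. If $A$ is derived from $M$, then $b_\rho(A)\le b_\rho(M)$.*

**Example 3.** Each case below refers to the closed family derived from the matrices described.

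1. *Local budgets.* The identity matrix of order $k$ has $b_\rho=k$ for all $\rho$, so $\rho^*=\infty$.
2. *Minimum loads.* A matrix $A\le0$ has $b_\rho=0$. Adding the single row $\mathbf 1^T$ to minus the identity gives the cone $\mathbb R^k$, and hence $\rho^*=\infty$.
3. *Budgets with comparable weights.* Consider all matrices with entries in $[1,\lambda]$, for a rational $\lambda>1$. Every $v\in\mathcal C(A)$ satisfies $v_i\le\lambda v_j$. A box on two coordinates forces $\rho p_i\le\lambda p_j$ and $\rho p_j\le\lambda p_i$, so $b_\rho\le1$ for $\rho>\lambda$. The matrix whose rows are all the vectors of $\{1,\lambda\}^k$ has $b_\lambda=k$. Thus $\rho^*=\lambda$.
4. *Budgets that leave out few categories.* Consider binary matrices with at most $\ell$ zeros per row. If $|J|=k\ge\ell$, every $v\in\mathcal C_J(A)$ satisfies $\sum_iv_i\ge(k-\ell)\max_iv_i$. Apply this to $p$ with its largest coordinate multiplied by $\rho$. We get $k-1+\rho\ge(k-\ell)\rho$, so $b_\rho\le1+\ell\rho/(\rho-1)$. Thus $\rho^*=1$, although the rank is unbounded for $\ell\ge1$.

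We use two ways of finding boxes.

**Lemma 4.** *Let $p\in\mathbb R^J$ be positive. Suppose that for every $S\subseteq J$, some $v\in\mathcal C_J(A)$ satisfies $v_i\ge\rho p_i$ on $S$ and $v_i\le p_i$ on $J\setminus S$. Then $b_\rho(A)\ge|J|$.*

**Proof.** Suppose that a point $\theta$ of $\prod_i[p_i,\rho p_i]$ lies outside $\mathcal C_J(A)$. By Farkas' lemma, some $x$ satisfies $x^T\theta>0\ge x^Tv$ for all $v\in\mathcal C_J(A)$. The vector $v$ associated with $S=\{i\mid x_i>0\}$ satisfies $x^Tv\ge x^T\theta$, a contradiction. ◀

**Lemma 5.** *Let $u^1,\dots,u^k\in\mathcal C(A)$ and $i_1,\dots,i_k\in[n]$. Suppose that the numbers $P_{eh}=u^e_{i_h}$ are non-negative, and that $P_{hh}>0$ and $\sum_{e\ne h}P_{eh}\le P_{hh}/\rho$ for all $h$. Then $b_\rho(A)\ge k$.*

**Proof.** The indices are distinct, since $i_e=i_h$ with $e\ne h$ would give both $P_{ee}\le P_{hh}/\rho$ and $P_{hh}\le P_{ee}/\rho$. Apply Lemma 4 with $p_{i_h}=P_{hh}/\rho$ and $v=\sum_{e:\,i_e\in S}u^e$. ◀

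### 2.2 Reformulating the robust counterpart

For $y\in\mathbb R^n$, let $f(y)=\max_{\xi\in\Xi}\xi^Ty$. Linear programming duality gives

$$f(y)=\min_{\alpha\ge0}L(\alpha,y),\qquad L(\alpha,y)=r^T\alpha+\sum_{i\in[n]}d_i\,[y_i-a_i^T\alpha]^+.$$

The function $g(\alpha)=L(\alpha,0)$ is positively homogeneous, and $g(\alpha)\ge f(0)=0$. As in [14, Theorem 4], $L$ is affine in $y$ on binary vectors:

$$L(\alpha,y)=g(\alpha)+\sum_{i\in[n]}d_i\big(1-\kappa(a_i^T\alpha)\big)y_i,\qquad y\in\{0,1\}^n. \tag{1}$$

For $t\in[0,1]^n$, define

$$U_t(y)=f(t)+\sum_{i\in[n]}d_i(1-t_i)y_i .$$

Every binary $y$ satisfies $y\le t+(\mathbf 1-t)\circ y$. Since $0\le\xi\le d$ on $\Xi$, it follows that $f(y)\le U_t(y)$.

**Definition 6.** A finite set $\mathcal T\subset[0,1]^n$ is a *$\rho$-list* for $A$ if $\min_{t\in\mathcal T}U_t(y)\le\rho f(y)$ for all $y\in\{0,1\}^n$ and all $r,d$ such that $\Xi\ne\emptyset$.

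**Observation 2.** *If $\alpha\ge0$ and $0\le t\le\kappa(A^T\alpha)$, then $f(t)\le g(\alpha)$.*

**Proof.** For each $i$, either $t_i=0$ or $0<t_i\le a_i^T\alpha$. In both cases $[t_i-a_i^T\alpha]^+=[-a_i^T\alpha]^+$. Hence $f(t)\le L(\alpha,t)=g(\alpha)$. ◀

### 2.3 Computing $\Phi$

Fix $w$ and $\bar\xi\in\Xi$. The set $\Xi(w,\bar\xi)$ is the translate by $w\circ\bar\xi$ of

$$\Xi'(\bar\xi)=\{\xi\mid A\xi\le r-A(w\circ\bar\xi),\ 0\le\xi\le(\mathbf 1-w)\circ d\}.$$

This polytope is non-empty and has the same matrix as $\Xi$, so one list serves for all observed values. Consider the linear program

$$\begin{aligned}\hat\Phi(w)=\max\quad&\eta\\ \text{s.t.}\quad&\eta\le t^T\xi^t+\sum_{i\in[n]}\big(c_i+w_i\bar\xi_i+(1-w_i)d_i(1-t_i)\big)y_i,&&\forall\,t\in\mathcal T,\ y\in\mathcal Y,\\&\xi^t\in\Xi'(\bar\xi),&&\forall\,t\in\mathcal T,\\&\bar\xi\in\Xi.\end{aligned}\tag{2}$$

**Proposition 7.** *Let $\mathcal T$ be a rational $\rho$-list for $A$.*

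1. *Problem (Min-Max) can be approximated with ratio $\rho$ using $|\mathcal T|$ calls.*
2. *For every $w$, we have $\Phi(w)\le\hat\Phi(w)\le\rho\,\Phi(w)$. The value $\hat\Phi(w)$ can be computed in oracle time polynomial in the encoding lengths of the instance and of $\mathcal T$.*
3. *For $\varepsilon\in(0,1]$, the value $\hat\Phi(w)$ can be approximated with ratio $1+\varepsilon$ using $O(n|\mathcal T|\log(2/\varepsilon))$ calls, whatever these encoding lengths.*

**Proof.** For the first claim, one call minimizes $c^Ty+U_t(y)$ over $\mathcal Y$ for a given $t$. The best pair $(t,y)$ satisfies $c^Ty+f(y)\le c^Ty+U_t(y)\le\rho z^{\rm MM}$, because $c\ge0$.

For the second, let $f'$ and $U'_t$ be the functions of Section 2.2 for the polytope $\Xi'(\bar\xi)$. For fixed $\bar\xi$, the largest feasible $\eta$ in (2) is

$$G(\bar\xi)=\min_{y\in\mathcal Y}\ \min_{t\in\mathcal T}\ \big\{(c+w\circ\bar\xi)^Ty+U'_t(y)\big\}.$$

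On binary vectors, $f'\le\min_tU'_t\le\rho f'$. Maximizing over $\bar\xi$ gives the two inequalities. The constraints of (2) can be separated with $|\mathcal T|$ calls, so the ellipsoid method applies [8].

For the third, note that $G$ is continuous, concave and non-negative on $\Xi$. With $|\mathcal T|$ calls we find a minimizing pair $(y,t)$ at a given point, and hence the value and a supergradient of $G$. Apply the center of gravity method in the affine hull of $\Xi$. After $k$ evaluations, its error is at most $(1-1/e)^{k/n}\max G$ [4, Theorem 2.1]. ◀

In particular, a minimizer $w$ of $\hat\Phi$ over $\mathcal W$ satisfies $\Phi(w)\le\rho z^{\rm DDID}$. With $q$ observations, there are at most $(n+1)^q$ candidates to enumerate.

## 3 The approximation threshold

### 3.1 Upper bound

The first step rounds the cone $\mathcal C(A)$ to a small family of sets. The argument is that of [1]. We give it in full because we need its algorithmic form.

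**Lemma 8.** *Let $b\ge b_\rho(A)$ be an integer. There is a family $\mathcal S$ of at most $2^{b\log_2^2(n+1)}$ subsets of $[n]$ such that, for every $v\in\mathcal C(A)$, some $S\in\mathcal S$ satisfies*

$$\{i\mid v_i\ge\rho\}\subseteq S\subseteq\{i\mid v_i>1\}.$$

**Proof.** Say that $H\subseteq\mathcal C(A)$ *shatters* $J$ if, for every $S\subseteq J$, some $v\in H$ satisfies $v_i\ge\rho$ on $S$ and $v_i\le1$ on $J\setminus S$. Let $\nu(H)$ be the number of shattered sets. A non-empty $H$ shatters the empty set. By Lemma 4, shattered sets have at most $b$ elements, so $\nu(\mathcal C(A))\le(n+1)^b$.

Let $H_i^+=\{v\in H\mid v_i\ge\rho\}$ and $H_i^-=\{v\in H\mid v_i\le1\}$. A set shattered by one of these parts avoids $i$ and is shattered by $H$. If $J$ is shattered by both, then $H$ also shatters $J\cup\{i\}$. Therefore

$$\nu(H_i^+)+\nu(H_i^-)\le\nu(H). \tag{3}$$

Given a set $E\subseteq[n]$ of exceptions, start from $H=\mathcal C(A)$ and process $i=1,\dots,n$ in turn. The *default sign* of $i$ is $+$ if $\nu(H_i^+)\ge\nu(H_i^-)$, and $-$ otherwise. If $i\notin E$, give $i$ its default sign and keep $H$. If $i\in E$, give $i$ the other sign and replace $H$ by the part with that sign. Let $S(E)$ be the set of indices that receive $+$, and let

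$$\mathcal S=\{S(E)\mid |E|\le b\log_2(n+1)\}.$$

This family satisfies the size bound.

Now fix $v\in\mathcal C(A)$. Run the procedure, putting $i$ in $E$ exactly when $v$ belongs to the part with the non-default sign. Then $v$ remains in $H$, so $\nu(H)\ge1$ throughout. By (3), each exception divides $\nu(H)$ by at least two, so $|E|\le b\log_2(n+1)$. Every $i$ with $v_i\ge\rho$ receives $+$, and every $i$ with $v_i\le1$ receives $-$. ◀

**Theorem 9.** *Let $b\ge b_\rho(A)$ and $K\ge1$ be integers. Then $A$ has a $(1+1/K)\rho$-list of size at most $2^{Kb\log_2^2(n+1)}$. It can be constructed in time polynomial in this bound, in $K$, and in the encoding lengths of $A$ and $\rho$.*

**Proof.** For every tuple $(S_1,\dots,S_K)\in\mathcal S^K$, put in the list the vector $t$ defined by $t_i=\max\{j/K\mid i\in S_j\}$, with $\max\emptyset=0$. Computing a value $\nu(H)$ takes at most $(2n+1)^b$ linear feasibility problems in $\alpha$, which gives the running time.

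Let $\lambda=1+1/K$. Fix $r$, $d$ and a binary $y$. Let $\alpha$ minimize $L(\cdot,y)$, and put $v=A^T\alpha$. For $j\in[K]$, Lemma 8 applied to $(\rho\lambda K/j)\,v$ gives $S_j\in\mathcal S$ with

$$\{i\mid\lambda v_i\ge j/K\}\subseteq S_j\subseteq\{i\mid\rho\lambda v_i>j/K\}.$$

Let $t$ be the corresponding vector. The right inclusions give $t\le\kappa(\rho\lambda v)$, so $f(t)\le\rho\lambda\,g(\alpha)$ by Observation 2.

We claim that $1-t_i\le\lambda(1-\kappa(v_i))$ for all $i$. This is clear if $v_i\le0$. If $\lambda v_i\ge1$, then $t_i=1$. In the remaining case, the left inclusions give $t_i\ge\lambda v_i-1/K$, that is, $1-t_i\le\lambda(1-v_i)$.

By (1), we conclude that $U_t(y)\le\rho\lambda L(\alpha,y)=\rho\lambda f(y)$. ◀

### 3.2 Lower bound

Our lower bounds hide one good solution among bad ones. Fix $c$ and $\Xi$, and call $c^Ty+f(y)$ the *cost* of $y$. Given non-empty sets $\mathcal Y_0,\mathcal Z\subseteq\{0,1\}^n$, say that $\gamma\in\mathbb R^n$ *exposes* $z\in\mathcal Z$ if $\gamma^Tz<\min_{y\in\mathcal Y_0}\gamma^Ty$.

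**Lemma 10.** *Suppose that every element of $\mathcal Y_0$ costs more than $\Lambda$ times every element of $\mathcal Z$, and that no vector exposes more than a fraction $\pi$ of $\mathcal Z$. Then every algorithm with ratio $\Lambda$ for (Min-Max) makes at least $1/(3\pi)$ calls in the worst case.*

**Proof.** Fix an oracle for $\mathcal Y_0$. For $\mathcal Y_0\cup\{z\}$, use the oracle that gives the same answers, except that it returns $z$ when $z$ is exposed. Draw $z$ uniformly from $\mathcal Z$, and run the algorithm on both instances with the same random bits.

With probability at least $1/3$, both runs are correct. Their outputs then differ, so some call of the run on $\mathcal Y_0$ exposes $z$. That run is independent of $z$. If it makes at most $N$ calls, this event has probability at most $N\pi$. ◀

We now turn a box into a polytope whose worst case can be computed exactly. Suppose that $b_\rho(M)\ge k\ge1$. By selecting and scaling columns of $M$, we obtain a matrix $B$ with columns $B_1,\dots,B_k$ such that $[1,\rho]^k\subseteq\mathcal C(B)$. Give each item $i$ a *type* $j(i)\in[k]$ and a *weight* $\omega_i\in[1,\rho]$, with every type represented. Set

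$$a_i=B_{j(i)}/\omega_i,\qquad d_i=\omega_i,\qquad r=B\mathbf 1. \tag{4}$$

**Lemma 11.** *Suppose that $y\in\{0,1\}^n$ contains an item of every type. Let $\theta_j$ be the largest weight among its items of type $j$. Then $f(y)=\sum_{j\in[k]}\theta_j$.*

**Proof.** For each type, choose an item $i$ of $y$ of largest weight and set $\xi_i=\omega_i$. Set all other deviations to zero. Then $A\xi=r$, so $\xi\in\Xi$ and $f(y)\ge\sum_j\theta_j$.

Conversely, $\theta\in[1,\rho]^k$, so $\theta=B^T\alpha$ for some $\alpha\ge0$. For every item, $a_i^T\alpha=\theta_{j(i)}/\omega_i\ge y_i$. Hence $f(y)\le L(\alpha,y)=r^T\alpha=\sum_j\theta_j$. ◀

**Theorem 12.** *Let $b_\rho(M)\ge k\ge1$, let $\varepsilon\in(0,1)$, and let $q\ge0$. There is a polytope, whose matrix is derived from $M$ and has at most $(q+1)k(k+1)$ columns, on which every algorithm with ratio $(1-\varepsilon)\rho$ for (DDID) with $q$ observations makes at least*

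$$\frac16\exp\Big(\frac{\varepsilon^2k}{4\rho^2}\Big)$$

*calls for some $\mathcal Y$.*

**Proof.** We start with $q=0$. Put $\delta=\varepsilon/(2\rho)<1/2$, $\ell=\lfloor\delta k\rfloor$ and $D=k-\ell$. Use (4) with $c=0$. Each type has one *base* item of weight $1$, and $D$ *heavy* items of weight $\rho$, numbered modulo $D$.

Let $\mathcal Y_0$ consist of the vectors that contain all base items and heavy items of at least $D$ types. For each $S\subseteq[k]$ of size $\ell$, let $z^S$ consist of all base items and all heavy items of the types in $S$. These vectors form $\mathcal Z$.

By Lemma 11, the elements of $\mathcal Y_0$ cost at least $\rho D\ge\rho(1-\delta)k$, and those of $\mathcal Z$ cost at most $(1+\rho\delta)k$. The quotient is at least $\rho(1-\delta-\rho\delta)$, which exceeds $(1-\varepsilon)\rho$.

Fix $\gamma$. We claim that the sets $S$ for which $z^S$ is exposed have a union of size less than $D$. Otherwise, we can choose such sets $S_1,\dots,S_D$, possibly with repetitions, whose union has at least $D$ elements. For $h\in[D]$, let $y^h$ consist of the base items and, for each $e\in[D]$ and $j\in S_e$, the heavy item number $e+h$ of type $j$. Distinct values of $e$ use distinct items. Hence $y^h\in\mathcal Y_0$ and

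$$\sum_{h\in[D]}y^h=\sum_{e\in[D]}z^{S_e}.$$

Multiplying by $\gamma$ contradicts the fact that every $z^{S_e}$ is exposed. This proves the claim.

Since $D-1<(1-\delta)k$, the exposed fraction of $\mathcal Z$ is at most

$$\binom{D-1}{\ell}\Big/\binom k\ell\le(1-\delta)^\ell\le\exp(\delta-\delta^2k)\le2\exp(-\delta^2k).$$

Lemma 10 gives the bound.

For general $q$, replace each item by $q+1$ clones of the same type and weight. A solution contains all the clones of its items. The costs are unchanged by Lemma 11, and a call on the new instance can be simulated by one call on the old one.

Let $w$ observe at most $q$ items, so that every item has an unobserved clone. The adversary chooses $\bar\xi$ equal to $1$ on one unobserved clone of each base item, and zero elsewhere. All observed values are then zero. For every solution $y$, the maximizer in the proof of Lemma 11 can be supported on unobserved clones, so it belongs to $\Xi(w,\bar\xi)$. Thus $\Phi(w)=z^{\rm MM}$ for all $w\in\mathcal W$, and the bound carries over. ◀

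The two bounds meet at the threshold.

**Theorem 13.** *Let $\mathcal F$ be a closed family, and fix $q\ge0$ and $\Lambda\ge1$. Consider (DDID) with $q$ observations on the instances of $\mathcal F$ with at most $n$ items.*

1. *If $\Lambda>\rho^*(\mathcal F)$, ratio $\Lambda$ is reached with $n^{O(\log n)}$ calls.*
2. *If $\Lambda<\rho^*(\mathcal F)$, ratio $\Lambda$ requires $2^{\Omega(\sqrt n)}$ calls.*

**Proof.** Choose $\rho$ strictly between $\Lambda$ and $\rho^*(\mathcal F)$. In the first case, $b_\rho$ is bounded on $\mathcal F$. Choose $K$ with $(1+1/K)^2\rho\le\Lambda$. Apply Theorem 9, and then Proposition 7(3) with $\varepsilon=1/K$ to every $w\in\mathcal W$.

In the second case, $b_\rho$ is unbounded on $\mathcal F$. Apply Theorem 12 with $\varepsilon$ such that $(1-\varepsilon)\rho\ge\Lambda$, and with the largest $k$ such that $(q+1)k(k+1)\le n$. ◀

## 4 Polytopes given by a list of constraints

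In Example 3(3), the matrices that attain the threshold $\lambda$ have exponentially many rows. We now show that a finite threshold is no longer an obstacle once the rows are counted in the input size. The reason is that a bound on $b_\rho$ at a single value of $\rho$ yields sparse dual solutions of every accuracy.

### 4.1 Sparse dual solutions

Let $\mathcal A_m$ be the set of vectors $\alpha\ge0$ whose support $R$ has at most $m$ elements, and for which there is a set $F$ of $|R|$ columns such that $A_{R,F}$ is non-singular and $a_i^T\alpha\in\{0,1\}$ for $i\in F$. The vector $0$ is included. This is the set $\mathcal A$ of [14], restricted to vectors with at most $m$ non-zero components. Define

$$\mathcal T_m=\{\kappa(A^T\alpha)\mid\alpha\in\mathcal A_m\},\qquad\text{so that}\qquad|\mathcal T_m|\le(2sn+1)^m.$$

The next lemma is [14, Theorem 4], applied to a subset of the rows.

**Lemma 14.** *If $\alpha'\ge0$ has at most $m$ non-zero components and $y$ is binary, then $U_t(y)\le L(\alpha',y)$ for some $t\in\mathcal T_m$.*

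**Proof.** Consider the non-negative vectors whose support is contained in that of $\alpha'$. The hyperplanes $a_i^T\alpha=y_i$ divide this orthant into pointed polyhedra. On each of them, $L(\cdot,y)$ is affine and bounded below. The minimum is therefore attained at a vertex $\alpha$, which belongs to $\mathcal A_m$. For $t=\kappa(A^T\alpha)$, Observation 2 and (1) give $U_t(y)\le L(\alpha,y)$. ◀

For the next two lemmas, fix an integer $b\ge b_\rho(A)$ and a vector $\alpha\ge0$. Put $v=A^T\alpha$ and $J=\{i\mid v_i>0\}$, and assume that $J\ne\emptyset$.

Rows of different signs may cancel in $v$, so we cannot sample them individually. We first group them into small combinations that do not cancel. Consider the pointed cone

$$\mathcal K=\{\beta\ge0\mid a_i^T\beta\ge0\ \ \forall i\in J,\quad a_i^T\beta\le0\ \ \forall i\notin J\}.$$

It contains $\alpha$, and $g$ is linear and non-negative on it.

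**Lemma 15.** *Every vector on an extreme ray of $\mathcal K$ has at most $b+1$ non-zero components.*

**Proof.** Let $\beta\ne0$ lie on an extreme ray, and let $R$ be its support. By extremality, there is a set $F$ of $|R|-1$ columns such that $A_{R,F}$ has rank $|F|$ and $A_{R,F}^T\beta_R=0$. The map $x\mapsto A_{R,F}^Tx$ is thus onto $\mathbb R^F$, and its kernel contains the positive vector $\beta_R$. Adding a large multiple of $\beta_R$ makes any preimage non-negative. Hence $\mathcal C_F(A)=\mathbb R^F$, which implies $|F|\le b$. ◀

Write $\alpha=\sum_{j\in I}\beta^j$ as a finite sum of vectors on extreme rays of $\mathcal K$. For $j\in I$ and $i\in J$, define

$$x^j_i=\frac{a_i^T\beta^j}{v_i}\ge0,\qquad\sigma_j=\max_{i\in J}x_i^j,\qquad\sigma=\sum_{j\in I}\sigma_j .$$

For every $i\in J$ we have $\sum_jx_i^j=1$, so $\sigma\ge1$.

**Lemma 16.** $\sigma<4\rho(b+1)$.

**Proof.** Let $N=2(b+1)$, and suppose that $\sigma\ge2\rho N$. Draw $j_1,\dots,j_N$ independently, each equal to $j$ with probability $\sigma_j/\sigma$. Let $i_h$ be the first index of $J$ at which $x^{j_h}$ attains its maximum. Define

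$$X_h=\sum_{e\ne h}x^{j_e}_{i_h}\big/\sigma_{j_e}.$$

Conditionally on $j_h$, each term has expectation $\sum_jx^j_{i_h}/\sigma=1/\sigma$. By Markov's inequality, $X_h>1/\rho$ has probability at most $\rho N/\sigma\le1/2$.

For some outcome, at least $b+1$ indices $h$ therefore satisfy $X_h\le1/\rho$. For these indices, the vectors $u^h=A^T\beta^{j_h}/\sigma_{j_h}$ and the columns $i_h$ satisfy the assumptions of Lemma 5, with $P_{hh}=v_{i_h}$. This gives $b_\rho(A)\ge b+1$, a contradiction. ◀

**Theorem 17.** *Let $A$ be any matrix, let $\rho>1$, and let $b\ge\max\{1,b_\rho(A)\}$ be an integer.*

1. *For every $\varepsilon\in(0,1]$, the set $\mathcal T_m$ is a $(1+\varepsilon)$-list for $A$ when*
$$m=(b+1)\Big\lceil\frac{72\rho(b+1)}{\varepsilon^2}\ln\frac{6n}\varepsilon\Big\rceil.$$
2. *The set $\mathcal T_{b(b+1)}$ is a $2b(\rho b)^{b+1}$-list for $A$.*

**Proof.** Fix $r$, $d$ and a binary $y$. Let $\alpha$ minimize $L(\cdot,y)$, and use the notation above. For the claimed ratio $\Lambda$, we look for a vector $\alpha'\ge0$ with support of the claimed size such that

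$$a_i^T\alpha'\ge v_i\quad\forall i\in J,\qquad\qquad g(\alpha')\le\Lambda\,g(\alpha). \tag{5}$$

These conditions imply $\kappa(A^T\alpha')\ge\kappa(v)$, so $L(\alpha',y)\le\Lambda f(y)$ by (1). Lemma 14 then concludes. If $J=\emptyset$, we take $\alpha'=0$, so assume that $J\ne\emptyset$.

*First claim.* Put $\delta=\varepsilon/3$ and $N=m/(b+1)$. Draw $j_1,\dots,j_N$ independently with probabilities $\sigma_j/\sigma$, and let

$$\hat\alpha=\frac1N\sum_{h\in[N]}\frac{\sigma}{\sigma_{j_h}}\,\beta^{j_h}.$$

By Lemma 15, $\hat\alpha$ has at most $m$ non-zero components.

For $i\in J$, the quotient $a_i^T\hat\alpha/v_i$ is an average of $N$ independent variables with values in $[0,\sigma]$ and mean $1$. The Chernoff bound and Lemma 16 give

$$\Pr\big[a_i^T\hat\alpha<(1-\delta)v_i\big]\le\exp\Big(-\frac{\delta^2N}{2\sigma}\Big)<\frac\delta{2n}.$$

Since $g$ is linear and non-negative on $\mathcal K$, the expectation of $g(\hat\alpha)$ is at most $g(\alpha)$. Hence

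$$\Pr\big[g(\hat\alpha)>(1+\delta)g(\alpha)\big]\le\frac1{1+\delta}\le1-\frac\delta2 .$$

Some outcome avoids all these events. For that outcome, $\alpha'=\hat\alpha/(1-\delta)$ satisfies (5), because $(1+\delta)/(1-\delta)\le1+\varepsilon$.

*Second claim.* Choose positive numbers $\pi_j$, $j\in I$, that sum to $1$ and satisfy $g(\beta^j)\le2\pi_j\,g(\alpha)$. We may take $\pi_j=\frac12\big(g(\beta^j)/g(\alpha)+1/|I|\big)$, or $\pi_j=1/|I|$ if $g(\alpha)=0$. Put $z^j=x^j/\pi_j$ and $\mu_i=\max_jz_i^j$. Since $\sum_j\pi_jz_i^j=1$, we have $\mu_i\ge1$ for all $i\in J$.

Let $\tau=1/(\rho b)$. Select pairs $(i_h,j_h)$, $h=1,2,\dots$, as follows. As long as some $i\in J$ satisfies $z_i^{j_e}<\tau^{b+1}$ for all $e<h$, take such an index as $i_h$, and choose $j_h$ with $z^{j_h}_{i_h}=\mu_{i_h}$.

Suppose that $b+1$ pairs are selected. Let $u^e=\tau^eA^T\beta^{j_e}/\pi_{j_e}$ and $P_{eh}=u^e_{i_h}$. Then

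$$P_{eh}/P_{hh}=\tau^{e-h}\,z^{j_e}_{i_h}\big/\mu_{i_h}.$$

For $e>h$, this is at most $\tau$ by the definition of $\mu_{i_h}$. For $e<h$, it is at most $\tau^{-b}\tau^{b+1}=\tau$. The sum over $e\ne h$ is thus at most $b\tau=1/\rho$. Lemma 5 gives $b_\rho(A)\ge b+1$, a contradiction.

The selection therefore stops after at most $b$ pairs. Let $\alpha'=\tau^{-(b+1)}\sum_h\beta^{j_h}/\pi_{j_h}$. By Lemma 15, it has at most $b(b+1)$ non-zero components. The stopping rule gives the first condition of (5). The choice of $\pi$ gives the second, with $\Lambda=2b\tau^{-(b+1)}$. ◀

In primal terms, the first claim says that for each solution $y$, all but $m$ rows of $A$ can be discarded while increasing $f(y)$ by a factor of at most $1+\varepsilon$. The number $m$ does not depend on $s$.

### 4.2 A zero–one law

**Theorem 18.** *Let $\mathcal F$ be a closed family that is also closed under deleting rows, and fix $q\ge0$. Consider (DDID) with $q$ observations on the instances of $\mathcal F$.*

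1. *If $\rho^*(\mathcal F)<\infty$, some constant ratio is reached in oracle-polynomial time. Moreover, for every $\varepsilon\in(0,1]$, ratio $1+\varepsilon$ is reached in oracle time $(2sn+1)^{O(\varepsilon^{-2}\log(2n/\varepsilon))}$ times a polynomial in the encoding length.*
2. *If $\rho^*(\mathcal F)=\infty$, every constant ratio requires $2^{\Omega(\sqrt N)}$ calls on instances with $n,s\le N$.*

**Proof.** In the first case, $b_\rho$ is bounded on $\mathcal F$ for some $\rho$. Combine Theorem 17 with Proposition 7(2), and enumerate $\mathcal W$.

In the second case, fix an integer ratio $\Lambda$, put $\rho=2\Lambda$, and let $k\ge1$. Since $b_{\rho k}$ is unbounded on $\mathcal F$, some $B\in\mathcal F$ satisfies $[1,\rho k]^k\subseteq\mathcal C(B)$. For $h\in[k]$, this cone contains the vector $u^h$ equal to $1$ in position $h$ and to $1/(\rho k)$ elsewhere.

By Carathéodory's theorem, each $u^h$ is a non-negative combination of at most $k$ rows. Keeping only these rows gives a matrix $M\in\mathcal F$ with at most $k^2$ rows, and $b_\rho(M)\ge k$ by Lemma 5. Theorem 12 with $\varepsilon=1/2$ gives a bound of $2^{\Omega(k)}$ calls, on instances with $s\le k^2$ and $n\le(q+1)k(k+1)$. ◀

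The proof identifies local budgets as the only obstruction to a constant ratio. The second case occurs exactly when non-negative combinations of rows approach identity matrices of every order.

The scheme of the first case cannot be made polynomial in general. The matrices below belong to a family with threshold $2$, by Example 3(3).

**Proposition 19.** *For every integer $\ell\ge4$, there is a polytope with $n,s=2^{O(\ell)}$, and with all entries of $A$ in $\{1,2\}$, on which any ratio below $7/6$ for (Min-Max) requires at least $2^{\ell^2}/3$ calls.*

**Proof.** See Appendix A.1. ◀

When the matrices of the second case can be generated efficiently, the hardness extends beyond the oracle model.

**Proposition 20.** *Let $\mathcal F$ be closed. Suppose that a matrix $B\in\mathcal F$ with $[1,k+1]^k\subseteq\mathcal C(B)$ can be constructed in time polynomial in $k$. Then approximating (Min-Max) on $\mathcal F$ within any constant is $\mathcal{NP}$-hard, for both the shortest path and the spanning tree problem.*

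**Proof.** See Appendix A.2. ◀

## 5 Exact solution

Exact solution is governed by the limit of the same parameter. Let $b_1(M)=\max_{\rho>1}b_\rho(M)$. This is the largest size of a set $J$ such that $\mathcal C_J(M)$ has a positive interior point. It equals the rank when $M\ge0$, and it can be much smaller for signed matrices.

**Proposition 21.** *Let $k=b_1(M)$. Then $\mathcal T_k$ is a $1$-list for every matrix derived from $M$. Conversely, if $k\ge1$ and $N\ge2$, there is a matrix derived from $M$ with $2kN$ columns for which solving (Min-Max) exactly requires at least $N^k/3$ calls.*

**Proof.** See Appendix B. ◀

For every fixed $M$ with $b_1(M)\ge1$, the number of nominal problems needed for (Min-Max) is thus $\Theta(n^{b_1(M)})$. This gives the optimal exponent in the bound $O(n^s)$ of [14], matrix by matrix.

## 6 Conclusion

The box dimension determines how well a nominal solver can approximate robust problems with polyhedral cost uncertainty. It gives the oracle approximation threshold of every closed family of matrices. For families also closed under deleting rows, and with the rows counted in the input size, it separates those with a quasi-polynomial approximation scheme from those with no efficient constant-factor oracle algorithm. The lower bounds range over all nominal problems and all right-hand sides, so a particular problem or polytope may be easier than its family.

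Several questions remain open. We do not know whether polynomially many calls suffice above the threshold in Theorem 13. The dependence on $b$ in Theorem 17(1) is quadratic. It becomes linear for non-negative matrices, whose extreme rays in Lemma 15 are single rows, and it may be linear in general. Finally, our algorithms take a bound on the box dimension as input, and the complexity of estimating this parameter is unknown to us.

## A Proofs of Section 4

### A.1 Proof of Proposition 19

Let $\mathbb F$ be the field with $2^\ell$ elements, and let $X\subseteq\mathbb F$ have $4\ell$ elements. The rows are indexed by $X\times\mathbb F$. Let $\mathcal G$ consist of the graphs over $X$ of the $2^{\ell^2}$ polynomials of degree less than $\ell$. Each $S\in\mathcal G$ has $4\ell$ elements, and distinct $S,S'\in\mathcal G$ satisfy $|S\setminus S'|\ge3\ell$.

Say that a set $Q$ of rows *separates* $(S,S')$ if it contains $S\setminus S'$ and avoids $S'\setminus S$. A uniformly random set does so with probability at least $2^{-8\ell}$. Draw $2\ell^22^{8\ell}$ sets independently. The probability that some pair is not separated is at most $2^{2\ell^2}\exp(-2\ell^2)<1$. Fix an outcome that separates all pairs, and add the complements of its sets.

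For each of the resulting sets $Q$, create two items. Their column equals $2$ on $Q$ and $1$ elsewhere. Take $r=\mathbf 1$, $d=\mathbf 1$ and $c=0$.

For $S\in\mathcal G$, let $z^S$ contain both items of every $Q$ with $|Q\cap S|\ge3\ell$. The average of the rows in $S$ has a coefficient of at least $7/4$ on these items, so $f(z^S)\le4/7$. Let $\mathcal Z=\{z^S\mid S\in\mathcal G\}$ and $\mathcal Y_0=\{y\in\{0,1\}^n\mid f(y)\ge2/3\}$.

For $S\ne S'$, let $y$ consist of the first items of $z^S$ and the second items of $z^{S'}$. If $Q$ separates $(S,S')$, then $y$ contains an item of $Q$ and an item of its complement. The deviation equal to $1/3$ on these two items is feasible, so $y\in\mathcal Y_0$. In particular, $z^S\ne z^{S'}$.

Exchanging the roles of $S$ and $S'$ gives $y'\in\mathcal Y_0$ with $y+y'=z^S+z^{S'}$. Hence no vector exposes two elements of $\mathcal Z$, and Lemma 10 applies with $\pi=2^{-\ell^2}$. ◀

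### A.2 Proof of Proposition 20

We use a covering reduction, as is done for local budgets in [7]. Take an instance of hitting set with ground set $[k]$, and use (4) with $\rho=k+1$ and $c=0$.

For each $j\in[k]$, create a group consisting of one item of type $j$ and weight $1$. For each set $E$ of the instance, create a group containing, for every $j\in E$, one item of type $j$ and weight $k+1$. A solution selects one item from each group. These solutions are both the end-to-end paths and the spanning trees of a chain of bundles of parallel edges.

The types of the selected items of weight $k+1$ form a hitting set $S$, and every hitting set contains one that arises in this way. By Lemma 11, the solution costs $k(1+|S|)$. A constant ratio for (Min-Max) would therefore give a constant ratio for hitting set, which is $\mathcal{NP}$-hard [18]. ◀

## B Proof of Proposition 21

Let $A$ be derived from $M$, and let $y$ be binary. As in Lemma 14, $L(\cdot,y)$ attains its minimum over $\alpha\ge0$ at a vertex. Let $R$ be the support of this vertex. There is a set $F$ of $|R|$ columns such that $A_{R,F}$ is non-singular and $A_{R,F}^T\alpha_R=y_F$.

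Since $\alpha_R>0$, the vector $y_F$ is interior to $\mathcal C_F(A)$. For small $\delta>0$, the vector $y_F+\delta\mathbf 1$ is a positive interior point. Hence $|R|\le b_1(A)\le k$, and Lemma 14 shows that $\mathcal T_k$ is a $1$-list.

For the lower bound, choose $\rho>1$ with $b_\rho(M)=k$, and $N$ distinct rational weights in $[1,\rho]$. Use (4). For each type and each weight $\omega$, create a left and a right item, both with nominal cost $(\rho-\omega)/2$. Consider the solutions that select one left and one right item of each type. If the selected weights for type $j$ are $\omega_j$ and $\omega'_j$, Lemma 11 gives the cost

$$\sum_{j\in[k]}\Big(\rho-\frac{\omega_j+\omega'_j}2+\max\{\omega_j,\omega'_j\}\Big)=\rho k+\frac12\sum_{j\in[k]}|\omega_j-\omega'_j|.$$

Let $\mathcal Z$ consist of the $N^k$ solutions with $\omega_j=\omega'_j$ for all $j$, and let $\mathcal Y_0$ consist of the others. Exchanging the right items of two distinct elements of $\mathcal Z$ produces two elements of $\mathcal Y_0$ with the same sum. Hence no vector exposes two elements of $\mathcal Z$, and Lemma 10 applies with $\Lambda=1$ and $\pi=N^{-k}$. ◀
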